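# Minimax Rates for Deconditional Mean Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconditioning recovers a function from its conditional expectations, and it underlies kernel methods for statistical downscaling. Chau, Bouabid and Sejdinovic bounded the excess reconstruction risk of the empirical deconditional mean operator by $M^{-bc/(bc+1)}$. Their bound needs $M$ second-stage samples, $N>M^3$ first-stage samples and a finite-dimensional kernel space on the mediating variable. We show that the same estimator has risk $O(1/N+1/M)$, for all sample sizes, in any dimension and under fewer assumptions. The reason is that the smoothness exponents $c'$ and $c$ of the two stages constrain each other: if $cc'\ge1$, the conditional mean operator has finite rank. We then enlarge the model to include problems of infinite rank and determine its minimax rate up to constants. The rate is $1/N$ for $cc'>1$, jumps to $N^{-c/(1+c)}$ at $cc'=1$, and has three regimes below this threshold. A cross-fitted estimator attains it throughout.

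## 1 Introduction

Satellite products and climate models often report a physical field only through coarse averages. Statistical downscaling seeks the fine-scale field $f$ behind them. When the fine covariates $X$ and the coarse responses are never observed together, a mediating variable $Y$ can link them: one dataset pairs $X$ with $Y$, and another pairs $Y$ with noisy values of $\mathbb E[f(X)|Y]$. Recovering $f$ then requires an inverse of the conditional expectation. Hsu and Ramos [1] constructed such an inverse between reproducing kernel Hilbert spaces (RKHS), the *deconditional mean operator* (DMO).

Chau, Bouabid and Sejdinovic [2] showed that the empirical DMO solves a two-stage ridge regression. Building on [3, 4], they bounded its excess reconstruction risk [2, Theorem 4.2]. With $N$ first-stage and $M$ second-stage samples, their best rate is $M^{-bc/(bc+1)}$, where $b>1$ measures spectral decay and $c\in(1,2]$ measures smoothness. This rate requires $N>M^3$. For $N=M$, the bound is never better than $M^{-2/9}$. The RKHS on $Y$ must also be finite dimensional, and removing this restriction is left open there.

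The neighbouring theory has since advanced. Li et al. [5] obtained optimal rates for conditional mean embeddings. Meunier et al. [6] proved that kernel instrumental regression is minimax optimal when the first-stage sample is large enough. Baquet and Van Bever [7] allow Hilbert-valued outcomes, so their family of estimators contains the empirical DMO. The last two works use stronger norms than the reconstruction risk, assume an exact solution and a link condition, and pay for the first stage through its nonparametric estimation error. The lower bounds in [4, 6] vary the regression function of the outcome. This is impossible for the DMO, whose outcome is a known feature of $Y$. To our knowledge, the minimax rate of the reconstruction risk has remained unknown.

In this work we determine that rate. The optimal estimator borrows the double cross-fitting of Newey and Robins [8] (see also [9]) and applies it to an operator. A related debiasing of projected errors in scalar inverse problems appears in [10]. We contribute the following:

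- We prove an inequality that ties the two stages together. It shows that the assumptions of [2] force finite rank even when both RKHSs are infinite dimensional (Proposition 3.2).
- We prove the rate $1/N+1/M$ for the empirical DMO under a subset of those assumptions (Theorem 4.1). We also give rates for it on problems of infinite rank (Theorem 4.2).
- We prove matching upper and lower bounds, without logarithmic factors, on a class where only one of the conditional and deconditional operators need be Hilbert–Schmidt (Theorem 4.4).

## 2 Background Materials

### 2.1 Notations

Let $X,Y$ take values in Polish spaces $\mathcal X,\mathcal Y$. Let $k,\ell$ be continuous kernels on these spaces, scaled so that $k(x,x)\le1$ and $\ell(y,y)\le1$. Their RKHSs are $\mathcal H_k,\mathcal H_\ell$ and their feature maps are $k_x,\ell_y$. We observe i.i.d. pairs $\mathcal D_1=\{(x_i,y_i)\}_{i=1}^N$ and an independent i.i.d. sample $\mathcal D_2=\{\tilde y_j\}_{j=1}^M$ from $\mathbb P_Y$. In downscaling the $\tilde y_j$ carry responses, but the DMO estimate does not use them.

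We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\sigma_n$ for the $n$th singular value. We set $(u\otimes v)h=\langle v,h\rangle u$ and $L^2=L^2(\mathbb P_Y)$. Negative powers of an operator are taken to vanish on its null space. In upper bounds, $\lesssim$ hides constants that depend only on the parameters of Definition 3.1.

### 2.2 Conditional and Deconditional Mean Operators

**Population operators.** The conditional mean embedding is $\mu_y=\mathbb E[k_X|Y=y]$. Let $S:\mathcal H_\ell\to L^2$ be the inclusion, and define $A:\mathcal H_k\to L^2$ by $Af=\mathbb E[f(X)|Y=\cdot]$. Both have Hilbert–Schmidt norm at most 1. Put
$$\Sigma=S^*S=\mathbb E[\ell_Y\otimes\ell_Y],\qquad T=A^*A=\mathbb E[\mu_Y\otimes\mu_Y],\qquad V=S^*A=\mathbb E[\ell_Y\otimes k_X],$$
and $L=SS^*$, $Q=AA^*$. Let $\Pi$ be the orthogonal projection onto the closure of the range of $A$. A bounded operator $C$ with $\mu_Y=C\ell_Y$ a.s., equivalently $A=SC^*$, is a *conditional mean operator* (CMO).

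**Reconstruction risk.** For bounded $D:\mathcal H_k\to\mathcal H_\ell$, the risk introduced in [2] is
$$\mathcal E_{\rm d}(D)=\mathbb E\|\ell_Y-D\mu_Y\|^2=\|S-AD^*\|_2^2 .$$
The regularised DMO $D_\epsilon=V(T+\epsilon)^{-1}$ satisfies $AD_\epsilon^*=Q(Q+\epsilon)^{-1}S$, which tends to $\Pi S$ as $\epsilon\to0$. By Pythagoras, the excess risk is therefore
$$\mathcal R(D):=\mathcal E_{\rm d}(D)-\inf\mathcal E_{\rm d}=\|\Pi S-AD^*\|_2^2. \tag{1}$$
This is the quantity bounded in [2]. It remains meaningful when the infimum is not attained.

**Empirical DMO.** Let $\hat\Sigma$ and $\tilde\Sigma$ be the empirical versions of $\Sigma$ on $\mathcal D_1$ and $\mathcal D_2$. The estimator of [1, 2] is
$$\hat C=\Big(\frac1N\sum_{i=1}^Nk_{x_i}\otimes\ell_{y_i}\Big)(\hat\Sigma+\lambda)^{-1},\qquad \hat D=\tilde\Sigma\hat C^*(\hat C\tilde\Sigma\hat C^*+\epsilon)^{-1}. \tag{2}$$

## 3 Deconditioning in infinite dimension

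This section defines the class of distributions and shows how its two smoothness conditions interact. All proofs are in the appendix.

**Definition 3.1 (The class $\mathcal P$).** Let $b,b'\ge1$, $c,c'>0$ and $B\ge1$. A law $\mathbb P_{XY}$ belongs to $\mathcal P=\mathcal P(b,c,b',c',B)$ if it satisfies:

1. *First-stage range condition:* $A=L^{c'/2}G$ with $\|G\|_2\le B$.
2. *Second-stage range condition:* $\Pi S=Q^{c/2}H$ with $\|H\|_2\le B$.
3. *Spectral condition:* $\sigma_n(T)\le Bn^{-b}$ and $\sigma_n(\Sigma)\le Bn^{-b'}$ for all $n$.

Since $T$ and $\Sigma$ have trace at most 1, the choices $b=1$ and $b'=1$ impose nothing. We do not assume $\Pi S=S$, so exact reconstruction may be impossible. Range conditions on a projected target are also used in [11].

Write $S=U\Sigma^{1/2}$ for the polar decomposition. If $c'\ge1$, condition 1 says that
$$C=G^*U\Sigma^{(c'-1)/2}=G^*L^{(c'-1)/2}U \tag{3}$$
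is a CMO, with $\|C\|_2\le B$. If $c\ge1$, the polar decomposition of $A$ shows in the same way that condition 2 asks for a minimiser of $\mathcal E_{\rm d}$ of the form $H'T^{(c-1)/2}$, with $\|H'\|_2\le B$. These are the two range assumptions of [2]. The spectral assumption of [2] concerns the eigenvalues of $T$, each repeated $\dim\mathcal H_\ell$ times, and it implies ours. Every law covered by [2, Theorem 4.2] thus lies in a class $\mathcal P$ with $c,c'\in(1,2]$ and $b'=1$.

**Proposition 3.2 (Coupling of the two stages).** *For every law in $\mathcal P$, the nonzero eigenvalues $t_j$ of $T$ satisfy*
$$\sum_j t_j^{(1-cc')/(1+c')}\le B^2 .$$
*If $cc'\ge1$, then $\operatorname{rank}T\le B^2$. If $cc'>1$, then also $t_j\ge\tau:=B^{-2(1+c')/(cc'-1)}$ for all $j$.*

This is a quantitative form of the fact that a compact operator with a bounded generalised inverse has finite rank. Deleting the dimension assumption from [2] therefore admits no problem of infinite rank. One of the two exponents must also drop below 1. The threshold is exact, since laws of infinite rank exist whenever $cc'<1$ (Appendix B.1).

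For $cc'\le1$, the spectrum of $T$ is restricted in three ways. We summarise them by the exponent
$$\rho=\min\Big\{\frac1b,\ \frac1{1+b'c'},\ \frac{1-cc'}{1+c'}\Big\}. \tag{4}$$

## 4 Deconditioning at the minimax rate

We first analyse the estimator (2). We then modify it to reach the optimal rate in every regime considered.

### 4.1 The empirical DMO

**Theorem 4.1 (Parametric rate).** *Let $c'\ge1$ and $cc'>1$. Choose $\lambda=N^{-1/2}$ and $\epsilon=\min(N,M)^{-1/2}$. Then for all $N,M\ge1$,*
$$\sup_{\mathcal P}\ \mathbb E\,\mathcal R(\hat D)\lesssim\frac1N+\frac1M .$$

The theorem covers every law in [2, Theorem 4.2]. It needs no finite dimension, characteristic kernel, Hölder condition or spectral decay, and the tuning involves no unknown exponent. In particular, the rate $M^{-bc/(bc+1)}$, which is optimal for ordinary regression [4], is not optimal for deconditioning. The proof does not use independence between the two samples, so one may take $\tilde\Sigma=\hat\Sigma$ and obtain $O(1/N)$.

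**Theorem 4.2 (Rate in infinite rank).** *Let $c'\in[1,2]$, $cc'\le1$ and $\gamma_0=\max\{c,1/(b'c')\}$. For every $\delta\in(0,1)$ there are constants $\kappa,\kappa',N_0$, depending only on $\delta$ and the class parameters, with the following property. If $N,M\ge N_0$ and*
$$\lambda=N^{-b'/(b'c'+1)},\qquad \epsilon=\kappa\big(N^{-1/(1+\gamma_0)}+M^{-1/(1+\rho)}\big),$$
*then under every law in $\mathcal P$, with probability at least $1-\delta$,*
$$\mathcal R(\hat D)\le\kappa'\big(N^{-c/(1+\gamma_0)}+M^{-c/(1+\rho)}\big).$$

### 4.2 A cross-fitted DMO

The product $\hat C\tilde\Sigma\hat C^*$ contains the square of the first-stage noise. Following the scalar construction of [8], we replace it by a product of independent errors.

**Stage 1: Two independent embeddings.** Take three disjoint blocks $I_1,I_2,I_3$ of $\mathcal D_1$, each of size $n=\lfloor N/3\rfloor$. Compute the ridge estimates $\hat C_1,\hat C_2$ of (2) on $I_1,I_2$, with
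$$\lambda=N^{-2b'/(2b'c'+1)}\ \text{ if }c'\ge1,\qquad \lambda=N^{-1/(2c')}\ \text{ if }c'<1 .$$

**Stage 2: Debiased inversion.** Let $\check T$ be the self-adjoint part of
$$\frac1n\sum_{i\in I_3}\Big[k_{x_i}\otimes\hat C_2\ell_{y_i}+\hat C_1\ell_{y_i}\otimes k_{x_i}-\hat C_1\ell_{y_i}\otimes\hat C_2\ell_{y_i}\Big],$$
and let $\check V=\frac1N\sum_{i\le N}\ell_{y_i}\otimes k_{x_i}$. Set $\check D=\check V(\check T+\epsilon)^{-1}$, or $\check D=0$ if the inverse does not exist. These operators act on the span of the observed features, so $\check D$ can be computed from Gram matrices in $O(N^3)$ operations.

**Convergence results.** Our upper bound holds for all kernels. A lower bound needs kernels that can express hard problems.

**Definition 4.3 (Rich kernels).** The pair $(k,\ell)$ is *$b'$-rich* if there is $\kappa_0\ge1$ such that:

1. There is an infinite sequence of points with $k(x,x)=1$ whose finite Gram matrices lie between $\frac12I$ and $2I$.
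2. For all $r,s\in(0,1]$, some law $\mathbb P_Y$ has $\sigma_n(L)\le\kappa_0n^{-b'}$ for all $n$ and admits orthonormal eigenfunctions $1,v,w,u_1,\dots,u_K$ of $L$, where $K=\lceil s^{-1/b'}\rceil$. These are bounded by $\sqrt2$, and their eigenvalues are within a factor $\kappa_0$ of $1,1,r,s,\dots,s$.

Gaussian and Matérn kernels on $\mathbb R^d$ satisfy condition 1. Condition 2 holds for periodic Sobolev kernels when $b'>1$, and for the affine kernel on a Hilbert ball for every $b'\ge1$ (Appendix B.1).

**Theorem 4.4 (Minimax rate of deconditioning).** *Let $c'\in(\frac12,2]$, $c>0$ and $\max(c,c')\ge1$. Define $\gamma$ and $\psi_N$ as follows:*

- *If $cc'>1$, then $\gamma=1$ and $\psi_N=N^{-1}$.*
- *If $cc'\le1$, then $\gamma=\max\{c,\ \rho,\ \frac1{2b'c'}\}$ and $\psi_N=N^{-c/(1+\gamma)}$.*

*(i) For every $\delta\in(0,1)$ there are $\kappa,\kappa',N_0$, depending only on $\delta$ and the class parameters, such that for $N\ge N_0$ and $\epsilon=\kappa N^{-1/(1+\gamma)}$,*
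$$\sup_{\mathcal P}\ \mathbb P\big(\mathcal R(\check D)>\kappa'\psi_N\big)\le\delta .$$

*(ii) If $(k,\ell)$ is $b'$-rich, there are $B_0,\kappa''>0$ such that for $B\ge B_0$ and all $N,M\ge1$,*
$$\inf_{\bar D}\ \sup_{\mathcal P}\ \mathbb P\big(\mathcal R(\bar D)\ge\kappa''\psi_N\big)\ge\tfrac18 .$$
*The infimum is over all estimators based on $\mathcal D_1$ and $\mathcal D_2$, including those that know $\mathbb P_Y$.*

The minimax rate does not depend on $M$. Each term of $\gamma$ reflects a separate obstacle:

- The term $c$ comes from a single direction in which $Y$ is only weakly informative about $X$.
- The term $\rho$ comes from having to separate many such directions.
- The term $1/(2b'c')$ comes from estimating $T$, which is a quadratic functional of $\mu$. It corresponds to the classical exponent for such functionals [12].

All three occur. For example, with $b=b'=1$ and $c'=2$:

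| Range of $c$ | $(0,\frac18]$ | $[\frac18,\frac14]$ | $[\frac14,\frac12]$ | $(\frac12,\infty)$ |
|---|---|---|---|---|
| $\psi_N$ | $N^{-3c/(4-2c)}$ | $N^{-4c/5}$ | $N^{-c/(1+c)}$ | $N^{-1}$ |

At $c=\frac12$ the rate jumps from $N^{-1/3}$ to $N^{-1}$. At the threshold the rank of $T$ is bounded, but its nonzero eigenvalues can still be arbitrarily small.

For $c'\in[1,2]$ and $M\ge N$, Theorems 4.1 and 4.2 show that the empirical DMO is itself optimal whenever $b'cc'\ge1$. For $b'cc'<1$, the rate of $\check D$ is strictly faster than the bound of Theorem 4.2.

## 5 Discussion

The two stages of deconditioning cannot be assigned their smoothness independently. Accounting for this gives the parametric rate in the setting of [2], removes the dimension restriction, and yields the minimax rate on a class that contains problems of infinite rank.

Several questions remain. Theorem 4.4 does not cover $\max(c,c')<1$ or $c'\notin(\frac12,2]$. Outside Theorem 4.1, the tuning depends on the exponents and on the confidence level. We have not proved that the empirical DMO is suboptimal when $b'cc'<1$. Finally, like [2, Theorem 4.2], our results concern the operator. Applying it to noisy aggregate responses adds an error that $\mathcal R$ does not measure.

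## A Proofs

### A.1 Proofs of Section 3

*Proof of Proposition 3.2.* Take orthonormal singular vectors with $Af_j=\sqrt{t_j}\,g_j$. Condition 1 gives $g_j=t_j^{-1/2}L^{c'/2}Gf_j$. Condition 2 and $\Pi g_j=g_j$ give $S^*g_j=t_j^{c/2}H^*g_j$. Hence $g_j\perp\ker L$ and
$$\|L^{-c'/2}g_j\|^2\le t_j^{-1}\|Gf_j\|^2,\qquad \|L^{1/2}g_j\|^2=t_j^{c}\|H^*g_j\|^2 .$$
Hölder's inequality in an eigenbasis of $L$ gives
$$1=\|g_j\|^2\le\|L^{1/2}g_j\|^{2c'/(1+c')}\,\|L^{-c'/2}g_j\|^{2/(1+c')} .$$
It follows that
$$t_j^{(1-cc')/(1+c')}\le\|H^*g_j\|^{2c'/(1+c')}\,\|Gf_j\|^{2/(1+c')} .$$
Summing over $j$ and using Hölder's inequality again bounds the sum by $\|H\|_2^{2c'/(1+c')}\|G\|_2^{2/(1+c')}\le B^2$. If $cc'\ge1$, every term is at least 1 because $t_j\le1$, which bounds the rank. If $cc'>1$, bounding a single term gives $t_j\ge\tau$. ∎

### A.2 Auxiliary lemmas

Write $W=(T+\epsilon)^{-1/2}$, $\Sigma_\lambda=\Sigma+\lambda$, $\hat\Sigma_\lambda=\hat\Sigma+\lambda$ and $\xi_i=k_{x_i}-\mu_{y_i}$. Then $\mathbb E[\xi_i|y_i]=0$, $\mathbb E[\|\xi_i\|^2|y_i]\le1$ and $\|\xi_i\|\le2$. We repeatedly use two facts. First, the centred mean of $n$ i.i.d. copies of a Hilbert-valued variable $Z$ has second moment at most $\mathbb E\|Z\|^2/n$. Second,
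$$\frac{t^p}{t+\epsilon}\le\epsilon^{\min(p-1,0)}\qquad(t\in[0,1],\ p\ge0). \tag{5}$$

**Lemma A.1 (Population bounds).** *Let $c\le2$, $cc'\le1$ and $\epsilon\le1$. Then*
$$\mathcal R(D_\epsilon)\le B^2\epsilon^c,\qquad \|D_\epsilon\|_2^2\le B^2\epsilon^{\min(c-1,0)},\qquad \|AD_\epsilon^*\|_2\le1,\qquad \|S-AD_\epsilon^*\|_2\le1,$$
*and $\mathbb E\|W\mu_Y\|^2=\|AW\|_2^2\lesssim\epsilon^{-\rho}$.*

*Proof.* We have $\Pi S-AD_\epsilon^*=\epsilon(Q+\epsilon)^{-1}Q^{c/2}H$ and $D_\epsilon^*=A^*(Q+\epsilon)^{-1}Q^{c/2}H$. So (5) gives the first two bounds. The next two follow from $AD_\epsilon^*=Q(Q+\epsilon)^{-1}S$.

For the last bound, $\|AW\|_2^2=\sum_jt_j/(t_j+\epsilon)$. If $t_j\lesssim j^{-\beta}$ with $\beta>1$, this sum is $\lesssim\epsilon^{-1/\beta}$ by comparison with an integral. For $\beta=1$ the same bound follows from $\sum_jt_j\le1$. We may take $\beta=b$. We may also take $\beta=1+b'c'$, because
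$$\sigma_{2j-1}(A)\le\sigma_j(L)^{c'/2}\sigma_j(G)\lesssim j^{-(1+b'c')/2}.$$
Finally, $t/(t+\epsilon)\le(t/\epsilon)^p$ for $p\in[0,1]$, so Proposition 3.2 gives the third exponent in (4). ∎

The same integral comparison gives $\operatorname{tr}[L(L+\lambda)^{-1}]\lesssim\lambda^{-1/b'}$.

For a square-integrable function $e:\mathcal Y\to\mathcal H_k$, define $[e]:L^2\to\mathcal H_k$ by $[e]g=\mathbb E[e(Y)g(Y)]$. Then $\|[e]\|_2=\|e\|_{L^2}$ and $\int e_1\otimes e_2\,d\mathbb P_Y=[e_1][e_2]^*$. The next lemma uses the standard decomposition of ridge regression [5, 13].

**Lemma A.2 (First stage).** *Let $c'\le2$, and compute $\hat C$ from $n$ pairs with $\lambda\in[1/n,1]$. Let $\Omega=\{\hat\Sigma_\lambda\succeq\frac12\Sigma_\lambda\}$ and $\mathbb E_\Omega[\cdot]=\mathbb E[\mathbf 1_\Omega\,\cdot]$. Then $\mathbb P(\Omega)\to1$ uniformly over all laws as $n\lambda/\log n\to\infty$. The error $e(y)=\hat C\ell_y-\mu_y$ splits as $e=\nu+\beta-r$, where:*

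*(a) $r$ is deterministic, $[r]=\lambda A^*(L+\lambda)^{-1}$, $\|r\|_{L^2}^2\lesssim\lambda^{c'}$ and $\sup_y\|r(y)\|^2\lesssim1+\lambda^{c'-1}$.*

*(b) $\mathbb E_\Omega\|\beta\|_{L^2}^2\lesssim\lambda^{c'-1}/n\le\lambda^{c'}$ and $\sup_y\mathbb E_\Omega\|\beta(y)\|^2\lesssim\lambda^{c'-1}$.*

*(c) $\mathbb E_\Omega\|\nu\|_{L^2}^2\lesssim\lambda^{-1/b'}/n$ and $\sup_y\mathbb E_\Omega\|\nu(y)\|^2\le1$. Moreover $\mathbb E_\Omega\|[\nu]F\|_2^2\le2\|F\|_2^2/n$ for every fixed Hilbert–Schmidt operator $F$ into $L^2$.*

*Proof.* By [14, Lemma 3.6], for features in the unit ball, $n>3$ and $\frac9n\log\frac n\delta\le\lambda\le\|\Sigma\|$, we have $\|\Sigma_\lambda^{1/2}\hat\Sigma_\lambda^{-1/2}\|^2\le2$ with probability at least $1-\delta$. This event is $\Omega$. If $\lambda>\|\Sigma\|$, then $\Omega$ holds surely. Note that $\Omega$ depends only on the $y_i$.

Let $C_\lambda=A^*(L+\lambda)^{-1}S=V^*\Sigma_\lambda^{-1}$ and $r(y)=\mu_y-C_\lambda\ell_y$. Then $\mathbb E[r(Y)\otimes\ell_Y]=\lambda C_\lambda$. Put
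$$\Xi=\frac1n\sum_i\xi_i\otimes\ell_{y_i},\qquad \Theta=\frac1n\sum_ir(y_i)\otimes\ell_{y_i}-\lambda C_\lambda .$$
Since $\hat C-C_\lambda=(\Xi+\Theta)\hat\Sigma_\lambda^{-1}$, the splitting holds with $\nu(y)=\Xi\hat\Sigma_\lambda^{-1}\ell_y$ and $\beta(y)=\Theta\hat\Sigma_\lambda^{-1}\ell_y$.

(a) We have $[r]=A^*-C_\lambda S^*=\lambda A^*(L+\lambda)^{-1}$. Condition 1 and (5) give $\|[r]\|_2^2\le B^2\lambda^{c'}$ and $\|C_\lambda\|_2^2\le B^2\lambda^{\min(c'-1,0)}$.

(b) The operator $\Theta$ is a centred mean, so $\mathbb E\|\Theta\Sigma_\lambda^{-1/2}\|_2^2\le\|r\|_{L^2}^2/(n\lambda)$. On $\Omega$ we have $\|\Sigma_\lambda^{1/2}\hat\Sigma_\lambda^{-1}\Sigma_\lambda^{1/2}\|\le2$. Hence both $\|\beta\|_{L^2}$ and $\sqrt\lambda\,\|\beta(y)\|$ are at most $2\|\Theta\Sigma_\lambda^{-1/2}\|_2$. Now use $n\lambda\ge1$.

(c) Given the $y_i$, the $\xi_i$ are independent and centred. For any operator $F'$ determined by the $y_i$, this gives
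$$\mathbb E\big[\|\Xi F'\|_2^2\,\big|\,y_1,\dots,y_n\big]\le\|\hat\Sigma^{1/2}F'\|_2^2/n .$$
Taking $F'=\hat\Sigma_\lambda^{-1}\ell_y$ gives $\mathbb E\|\nu(y)\|^2\le1/(n\lambda)\le1$. Taking $F'=\hat\Sigma_\lambda^{-1}S^*F$ gives, for any bounded $F$,
$$\mathbb E_\Omega\|[\nu]F\|_2^2\le\frac2n\operatorname{tr}\big[F^*L(L+\lambda)^{-1}F\big].$$
This proves the last claim. With $F$ the identity, it proves the first. ∎

**Lemma A.3 (Second stage).** *Let $\bar T$ be self-adjoint, let $\bar V$ be Hilbert–Schmidt, and let $\bar D=\bar V(\bar T+\epsilon)^{-1}$.*

*(a) Suppose $cc'>1$ and $\bar T+\epsilon\succeq\epsilon/2$. With $\eta=\|\bar V-V\|_2+\|\bar T-T\|_2$,*
$$\mathcal R(\bar D)\le\tau^{-2}(\eta+\epsilon)^2(3+2\eta/\epsilon)^2 .$$

*(b) In the setting of Lemma A.1, suppose $\bar T+\epsilon\succeq\frac14(T+\epsilon)$. With $\Gamma=\bar V-D_\epsilon(\bar T+\epsilon)$ and $\bar W=(\bar T+\epsilon)^{-1/2}$,*
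$$\mathcal R(\bar D)\le2B^2\epsilon^c+8\|\Gamma\bar W\|_2^2 .$$
*Moreover $\|F\bar W\|_2\le2\|FW\|_2$ for every operator $F$.*

*Proof.* (a) By Proposition 3.2, $D_0=VT^{-1}$ satisfies $\|D_0\|_2\le\tau^{-1/2}$, $D_0T=V$ and $AD_0^*=\Pi S$. Thus
$$\mathcal R(\bar D)=\|(\bar D-D_0)T^{1/2}\|_2^2\le\tau^{-1}\|(\bar D-D_0)T\|_2^2 .$$
Next,
$$(\bar D-D_0)T=\big[\bar V-V-D_0(\bar T-T)-\epsilon D_0\big]\,(\bar T+\epsilon)^{-1}T .$$
The bracket has Hilbert–Schmidt norm at most $\tau^{-1/2}(\eta+\epsilon)$. The remaining factor equals $I-(\bar T+\epsilon)^{-1}(\bar T-T+\epsilon)$, so its norm is at most $3+2\eta/\epsilon$.

(b) We have $\bar D-D_\epsilon=\Gamma\bar W^2$. The hypothesis gives $\bar W^2\preceq4W^2$, and hence $\|\bar WT^{1/2}\|\le2$. Conclude with $\mathcal R(\bar D)\le2\mathcal R(D_\epsilon)+2\|(\bar D-D_\epsilon)T^{1/2}\|_2^2$. ∎

### A.3 Proofs of Section 4

In the first two proofs, $C$ is given by (3), and we set $\Delta=\hat C-C$, $\hat V=\tilde\Sigma\hat C^*$ and $\hat T=\hat C\hat V$. Note that $V=\Sigma C^*$ and $T=CV$.

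*Proof of Theorem 4.1.* With $\Xi$ as above for $n=N$, let
$$Z=1+\sqrt N\|\Xi\|_2+\sqrt N\|\hat\Sigma-\Sigma\|_2+\sqrt M\|\tilde\Sigma-\Sigma\|_2 .$$
By [15], independent centred Hilbert-valued variables $Z_i$ of norm at most 2 satisfy $\mathbb P(\|\sum_{i\le n}Z_i\|\ge u\sqrt n)\le2e^{-u^2/8}$. So $\mathbb EZ^{12}$ is bounded by an absolute constant.

We have $\Delta=(\Xi-\lambda C)\hat\Sigma_\lambda^{-1}$. Since $\lambda=N^{-1/2}$,
$$\|\Xi-\lambda C\|_2\le\lambda BZ,\qquad \|\hat\Sigma_\lambda^{-1}\Sigma\|\le1+\|\hat\Sigma-\Sigma\|/\lambda\le Z .$$
It follows that $\|\hat C\|\le2BZ$ and $\|\Delta\Sigma\|_2\le\lambda BZ^2$. The identities
$$\hat V-V=(\tilde\Sigma-\Sigma)\hat C^*+\Sigma\Delta^*,\qquad \hat T-T=\hat C(\hat V-V)+\Delta\Sigma C^*$$
then give $\eta\lesssim Z^3\epsilon$. As $\hat T\succeq0$, Lemma A.3(a) yields $\mathcal R(\hat D)\lesssim Z^{12}\epsilon^2$. Take expectations. ∎

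*Proof of Theorem 4.2.* Here $c\le1$. We will fix $\kappa\ge1$, and then take $N_0$ so large that $\epsilon\le1$ and $\mathbb P(\Omega^c)\le\delta/3$. The tuning and Lemma A.2 give
$$\mathbb E_\Omega\|e\|_{L^2}^2\lesssim\lambda^{c'}\le\frac\epsilon\kappa,\qquad \frac1{N\epsilon}\le\epsilon^c,\qquad \frac{\epsilon^{-1-\rho}}M\le\frac1\kappa. \tag{6}$$

**Compare $\hat T$ with $T$.** By independence of the samples, Lemma A.1 and (6),
$$\mathbb E_\Omega\|\Delta\tilde\Sigma^{1/2}\|_2^2\lesssim\frac\epsilon\kappa,\qquad \mathbb E\|W(C\tilde\Sigma C^*-T)W\|_2^2\le\frac{\mathbb E\|W\mu_Y\|^2}{M\epsilon}\lesssim\frac1\kappa .$$
Fix $\kappa$ large. By Markov's inequality, there is an event $\Omega'\subset\Omega$ of probability at least $1-2\delta/3$ on which these two squared norms are at most $\epsilon/2$ and $1/4$. On $\Omega'$,
$$\hat T+\epsilon\succeq\tfrac12C\tilde\Sigma C^*-\Delta\tilde\Sigma\Delta^*+\epsilon\succeq\tfrac14(T+\epsilon).$$
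So Lemma A.3(b) applies. Put $F=I-D_\epsilon C$. Since $F\Sigma C^*=\epsilon D_\epsilon$,
$$\Gamma=F(\tilde\Sigma-\Sigma)\hat C^*-D_\epsilon\Delta\tilde\Sigma\hat C^*+F\Sigma\Delta^*=:\Gamma_1-\Gamma_2+\Gamma_3 .$$

**Bound $\Gamma_1$ and $\Gamma_2$.** We have $\|F\|^2\lesssim\epsilon^{c-1}$. Conditioning on $\mathcal D_1$ gives
$$\mathbb E_\Omega\|\Gamma_1W\|_2^2\le\frac{\|F\|^2}M\,\mathbb E_\Omega\|W\hat C\ell_{\tilde y_1}\|^2\lesssim\frac{\epsilon^{c-1}}M\Big(\epsilon^{-\rho}+\frac{\lambda^{c'}}\epsilon\Big)\lesssim\epsilon^c .$$
Also $\|\tilde\Sigma^{1/2}\hat C^*\bar W\|\le1$. So on $\Omega'$ we have $\|\Gamma_2\bar W\|_2^2\le\|D_\epsilon\|^2\epsilon\lesssim\epsilon^c$.

**Bound $\Gamma_3$.** We have $(\Gamma_3W)^*=W[e]SF^*$ and $\|SF^*\|_2=\|S-AD_\epsilon^*\|_2\le1$. By Lemma A.2(b,c) and $c'\ge1$, the parts of $W[e]SF^*$ due to $\beta$ and $\nu$ have second moment $\lesssim1/(N\epsilon)\le\epsilon^c$ on $\Omega$. For the remaining part, $[r]S=\lambda C\Sigma\Sigma_\lambda^{-1}$, so
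$$\|W[r]SF^*\|_2\le\lambda\|WC\|_2+\lambda\|WC\|\,\|D_\epsilon C\|_2. \tag{7}$$
By (3) and Hölder's inequality in an eigenbasis of $L$,
$$\|WC\|_2^2\le\|L^{(c'-1)/2}GW\|_2^2\le\|AW\|_2^{2-2/c'}\|GW\|_2^{2/c'}\lesssim\epsilon^{-\rho(1-1/c')-1/c'}\le\epsilon^{c-2/c'} .$$
The last step uses $\rho(c'-1)\le1-cc'$.

Hansen's inequality [16] states that $J^*P^pJ\preceq(J^*PJ)^p$ for a contraction $J$, an operator $P\succeq0$ and $p\in[0,1]$. With $J=G/B$, $P=L^{c'}$ and $p=1-1/c'$, it gives $CC^*\preceq B^2T^{1-1/c'}$. By (5),
$$\|WC\|^2\lesssim\epsilon^{-1/c'},\qquad \|D_\epsilon C\|_2^2\lesssim\sup_{t\in[0,1]}\frac{t^{2+c-1/c'}}{(t+\epsilon)^2}\le\epsilon^{c-1/c'} .$$
The square of (7) is therefore $\lesssim\lambda^2\epsilon^{c-2/c'}\le\epsilon^c$.

Markov's inequality for $\Gamma_1$ and $\Gamma_3$, with Lemma A.3(b), now gives $\mathcal R(\hat D)\lesssim\epsilon^c/\delta$ with probability at least $1-\delta$. ∎

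*Proof of Theorem 4.4(i).* Let $e_1,e_2$ be the errors of $\hat C_1,\hat C_2$, and let $\Omega$ now denote the intersection of their two events in Lemma A.2. Since $n\lambda$ grows like a power of $N$, we have $\mathbb P(\Omega)\to1$. We take $\kappa\ge1$, and $N_0$ so large that $\epsilon\le1$ and $\mathbb P(\Omega^c)\le\delta/3$.

Put $\zeta^2=\lambda^{2c'}+\lambda^{-1/b'}N^{-2}$. If $c'\ge1$, then $\zeta^2=2N^{-4b'c'/(2b'c'+1)}$. If $c'<1$, then $\zeta^2\le2/N$, and $\gamma\ge1$ because $c\ge1$. In both cases
$$\zeta^2\le2/N,\qquad \zeta^2\le2\epsilon^2/\kappa^2. \tag{8}$$

**Expand $\check T$.** Substituting $\hat C_j\ell_y=\mu_y+e_j(y)$ gives $\check T-T=E_1+\frac12(E_2+E_2^*)$, where
$$E_1=\frac1n\sum_{i\in I_3}\big(\mu_{y_i}\otimes k_{x_i}+\xi_i\otimes\mu_{y_i}\big)-T,$$
$$E_2=\frac1n\sum_{i\in I_3}\big(\xi_i\otimes e_2(y_i)+e_1(y_i)\otimes\xi_i-e_1(y_i)\otimes e_2(y_i)\big).$$
The operator $E_1$ is a centred mean.

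**Show that $\mathbb E_\Omega\|E_2\|_2^2\lesssim\zeta^2$.** Given the first two blocks, the second moment of $E_2$ is at most
$$\|[e_1][e_2]^*\|_2^2+\frac3n\Big(\|e_1\|_{L^2}^2+\|e_2\|_{L^2}^2+\int\|e_1\|^2\|e_2\|^2\,d\mathbb P_Y\Big).$$
Write $e_j=\nu_j+h_j$ with $h_j=\beta_j-r$. Then
$$[e_1][e_2]^*=[h_1][h_2]^*+[h_1][\nu_2]^*+[\nu_1][e_2]^* .$$
Apply Lemma A.2(c) to each of the last two terms, conditionally on the other block. This gives
$$\mathbb E_\Omega\|[e_1][e_2]^*\|_2^2\lesssim\lambda^{2c'}+\frac{\lambda^{c'}}n+\frac{\lambda^{-1/b'}}{n^2}\lesssim\zeta^2,$$
where we used $2\lambda^{c'}/n\le\lambda^{2c'}+n^{-2}$. The same bound covers $\mathbb E_\Omega\|e_j\|_{L^2}^2/n$.

For the integral, let $m_h(y)$ and $m_\nu(y)$ be the second moments of $h_j(y)$ and $\nu_j(y)$ on the event of block $j$. By independence and the pointwise bounds in Lemma A.2, the integral contributes at most a constant times
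$$\frac1n\int(m_h^2+m_\nu^2)\,d\mathbb P_Y\lesssim\frac{(1+\lambda^{c'-1})\lambda^{c'}}n+\frac{\lambda^{-1/b'}}{n^2}\lesssim\zeta^2 .$$
The last step uses $n\lambda\ge1$.

**The case $cc'>1$.** By (8), the quantity $\eta$ of Lemma A.3(a) satisfies $\mathbb E_\Omega\eta^2\lesssim1/N=\epsilon^2/\kappa^2$. For large $\kappa$ we thus have $\eta\le\epsilon/2$ with probability at least $1-\delta$. Then $\check T+\epsilon\succeq\epsilon/2$, and Lemma A.3(a) gives $\mathcal R(\check D)\lesssim\epsilon^2$.

**The case $cc'\le1$.** Here $c<2$, so Lemma A.1 applies. Since $\gamma\ge\rho$,
$$\mathbb E_\Omega\|W(\check T-T)W\|_2^2\lesssim\frac{\epsilon^{-1-\rho}}N+\frac{\zeta^2}{\epsilon^2}\lesssim\frac1\kappa .$$
For large $\kappa$, the hypothesis of Lemma A.3(b) therefore holds on a subset of $\Omega$ of probability at least $1-2\delta/3$.

Now $\Gamma=\check V-V-D_\epsilon(\check T-T)$. In the term $\mu_{y_i}\otimes k_{x_i}$ of $E_1$, use $\mathbb E\|D_\epsilon\mu_Y\|^2=\|AD_\epsilon^*\|_2^2\le1$. In the term $\xi_i\otimes\mu_{y_i}$, use $\mathbb E\|W\mu_Y\|^2\lesssim\epsilon^{-\rho}$. This gives
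$$\mathbb E_\Omega\|\Gamma W\|_2^2\lesssim\frac1{N\epsilon}+\|D_\epsilon\|^2\Big(\frac{\epsilon^{-\rho}}N+\frac{\zeta^2}\epsilon\Big).$$
Since $\gamma\ge c$, we have $1/(N\epsilon)\le\epsilon^c$. By (8) and $\rho\le\min(1,\gamma)$, the parenthesis is $\lesssim\min\{\epsilon,1/(N\epsilon)\}\le\epsilon^{\max(1,c)}$. As $\|D_\epsilon\|^2\lesssim\epsilon^{\min(c-1,0)}$, the whole expression is $\lesssim\epsilon^c$. Markov's inequality and Lemma A.3(b) finish the proof. ∎

## B Details on the lower bound

### B.1 Examples

**Kernels on $\mathcal X$.** Let $k$ be translation invariant on $\mathbb R^d$, with $k(x,x)=1$, and vanishing at infinity. Choose points inductively so far apart that $|k(x_i,x_j)|\le2^{-i-j}$ for distinct $i,j\ge1$. Diagonal dominance gives condition 1 of Definition 4.3.

**Periodic Sobolev kernels.** For $b'>1$, let $\ell(y,y')\propto1+2\sum_{n\ge1}n^{-b'}\cos2\pi n(y-y')$ on the circle, with $\mathbb P_Y$ uniform. Condition 2 holds with
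$$v=\sqrt2\cos2\pi y,\qquad w=\sqrt2\cos2\pi(1+\lceil r^{-1/b'}\rceil)y,\qquad u_i=\sqrt2\sin2\pi(K+i)y .$$

**The affine kernel.** Let $\ell(y,y')=(1+\langle y,y'\rangle)/2$ on the unit ball of an infinite-dimensional separable Hilbert space. Take independent uniform signs $v,w,u_i$, and set
$$Y=\tfrac12\big(v,\sqrt r\,w,\sqrt s\,u_1,\dots,\sqrt s\,u_K,0,\dots\big).$$
This lies in the ball because $Ks\le2$. The eigenvalues are $\frac12,\frac18,\frac r8,\frac s8,\dots,\frac s8$, so condition 2 holds for every $b'\ge1$.

**Laws of infinite rank.** All our conditional laws have the form
$$\mathbb P(X=x_j^\pm\,|\,Y=y)=\tfrac12\big(q_j\pm a_j(y)\big),\qquad \sum_jq_j=1,\quad |a_j|\le q_j, \tag{9}$$
for distinct points $x_j^\pm$. Let $cc'<1$ and fix $\theta\in(c,1/c')$. Take the Kronecker kernel $k$ and a periodic Sobolev kernel $\ell$. For $j\ge0$, let $q_j=2^{-j-1}$ and $a_j=2^{-j}g_j/20$, where the $g_j$ are distinct nonconstant trigonometric eigenfunctions with eigenvalues of order $4^{-j\theta}$.

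Then $g_j$ is an eigenfunction of $Q$ with eigenvalue of order $4^{-j}$, so the rank is infinite. The two range conditions reduce to $\sum_j4^{-j(1-\theta c')}<\infty$ and $\sum_j4^{-j(\theta-c)}<\infty$. Both hold, so the law lies in $\mathcal P$ for $B$ large enough.

### B.2 Proof of Theorem 4.4(ii)

We use the methods of Le Cam and Assouad [17], and Ingster's mixture over random signs [18]. In this proof, hidden constants depend only on $\kappa_0$ and the exponents.

**Construction.** If $cc'>1$, put $t=1$. Otherwise put $t=N^{-1/(1+\gamma)}$. Let $r=t^c$ and $\alpha=1/20$. Take the points $x_j^\pm$, $0\le j\le J$, and the law $\mathbb P_Y$ from Definition 4.3. Use (9) with $a_j=\alpha\sqrt t\,p_j$. If $J=0$, set $q_0=1$. Otherwise set $q_0=\frac12$ and $q_j=1/(2J)$ for $j\ge1$. We distinguish four cases, in which $\omega$ denotes a vector of signs.

- **Case 0: $cc'>1$.** Take $J=0$ and $s=1$. The two hypotheses are $p_0=v$ and $p_0=(1+N^{-1/2})v$.
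- **Case I: $cc'\le1$ and $\gamma=c$.** Take $J=0$ and $s=1$. The two hypotheses are $p_0=w\pm\sqrt r\,v$.
- **Case II: $cc'\le1$ and $\gamma=\rho>c$.** Take $J=\lceil t^{-\rho}\rceil$ and $s=t^{(1-\rho)/c'}$. Set $p_j=u_j$ for $j\ge1$, and $p_0=w+J^{-1/2}\sum_{j=1}^J\omega_ju_j$.
- **Case III: $cc'\le1$ and $\gamma=1/(2b'c')>c$.** Take $J=0$ and $s=t^{1/c'}$. The null is $p_0=w$, and the alternatives are $p_0=w+K^{-1/2}\sum_{i=1}^K\omega_iu_i$.

In Cases II and III we have $c<\gamma<1$, so $c'\ge1$ and $\rho\le\frac12$. In Case II, $J\le K$ because $\rho\le1/(1+b'c')$. Also $J\le2t^{-1/2}$, which gives $|a_j|\le q_j$ for $j\ge1$. In Case III, $tK\le2$. Thus in all cases $|a_0|\le\alpha(2+\sqrt2)<\frac14$, and (9) is a probability law.

The $p_j$ are centred, and their Gram matrix in $L^2$ has eigenvalues in $[\frac13,4]$. In Case II these eigenvalues belong to $\{1,(3\pm\sqrt5)/2\}$.

**Show that the laws belong to $\mathcal P$.** We have $\mu_y=m+\sum_ja_j(y)d_j$, where
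$$m=\tfrac12\sum_jq_j\big(k_{x_j^+}+k_{x_j^-}\big),\qquad d_j=\tfrac12\big(k_{x_j^+}-k_{x_j^-}\big).$$
The coefficient vectors of $m,d_0,\dots,d_J$ are orthogonal, with squared norms in $[\frac18,\frac12]$. So the Gram matrix of these elements lies between $I/16$ and $I$. Consequently
$$Q_0/16\preceq Q\preceq Q_0,\qquad Q_0:=1\otimes1+\sum_ja_j\otimes a_j .$$
This implies $Q^{-c}\preceq16^cQ_0^{-c}$. In Case II the implication is the Löwner–Heinz inequality, since $c<1$. In the other cases $J=0$ and $\langle m,d_0\rangle=0$, so $Q$ and $Q_0$ commute.

With $G=L^{-c'/2}A$ and $H=Q^{-c/2}S$, we obtain
$$\|G\|_2^2\lesssim1+t\sum_j\|L^{-c'/2}p_j\|^2,\qquad \|H\|_2^2\lesssim1+t^{-c}\sum_j\|L^{1/2}p_j\|^2,$$
and $n^b\sigma_n(T)\lesssim1+t(J+2)^b$. The last quantity is bounded because $\rho b\le1$. The first two are bounded as follows.

- In Case 0, $t=1$ and the eigenvalue of $v$ is of order 1.
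- The component $w$ contributes $tr^{-c'}=t^{1-cc'}\le1$ and $t^{-c}r=1$.
- In Case I, the component $\sqrt r\,v$ contributes $tr\le1$ and $t^{-c}r=1$.
- In Case II, the $u_j$ contribute $t(J+1)s^{-c'}\le3$ and $t^{-c}(J+1)s\le3$. The second bound uses $\rho(1+c')\le1-cc'$.
- In Case III, the $u_i$ contribute $ts^{-c'}=1$ and $t^{-c}s\le1$.

All the laws therefore belong to $\mathcal P$ once $B\ge B_0$, with $B_0$ independent of $N$.

**Reduce to estimating a vector.** Let $g=v$ in Cases 0 and I, and $g=w$ in Cases II and III. Let $s_g$ be its eigenvalue, and write $\Pi g=\sum_j\vartheta_jp_j$. The coefficients are:

- Case 0: $\vartheta_0=1$ or $\vartheta_0=1/(1+N^{-1/2})$.
- Case I: $\vartheta_0=\pm\sqrt r/(1+r)$.
- Case II: $\vartheta_0=1$ and $\vartheta_j=-\omega_j/\sqrt J$ for $j\ge1$.
- Case III: $\vartheta_0=1$ under the null and $\vartheta_0=\frac12$ under every alternative.

Given an estimator $\bar D$, put $f=\bar D^*S^*g/s_g$ and $\hat\vartheta_j=\alpha\sqrt t\,\langle f,d_j\rangle$. These are statistics, because $\mathbb P_Y$ is the same under all hypotheses. Evaluating the operator in (1) on the unit vector $S^*g/\sqrt{s_g}$ gives
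$$\mathcal R(\bar D)\ge s_g\|\Pi g-Af\|^2\ge s_g\Big\|\sum_j(\vartheta_j-\hat\vartheta_j)p_j\Big\|^2\ge\frac{s_g}3\,|\hat\vartheta-\vartheta|^2. \tag{10}$$

**Show that the hypotheses are close.** The sample $\mathcal D_2$ has the same law under all hypotheses and can be ignored. For three laws $P,P',P''$ of the form (9) that differ only in $a_0$, direct summation gives
$$\int\frac{dP'\,dP''}{dP}=1+\mathbb E\big[h\,(a_0'-a_0)(a_0''-a_0)\big],\qquad h=\frac{q_0}{q_0^2-a_0^2}\in[0,3]. \tag{11}$$
In Cases 0 and I, and for a change of one sign in Case II, we have $\|p_0'-p_0\|^2\le4/(Nt)$. By (11), the $\chi^2$ divergence between the $N$-sample laws is then at most $e^{12\alpha^2}-1\le1$.

In Case III, compare the null with the uniform mixture of the alternatives. The matrix $F_{ij}=\mathbb E[hu_iu_j]$ has norm at most 3. For independent uniform $\omega,\omega'$, (11) gives
$$1+\chi^2=\mathbb E\Big(1+\frac{\alpha^2t}K\,\omega^\top F\omega'\Big)^N\le\mathbb E\exp\Big(\frac{N\alpha^2t}K\,\omega^\top F\omega'\Big)\le\exp\Big(\frac{9\alpha^4N^2t^2}{2K}\Big)\le2 .$$
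Here we used $\cosh x\le e^{x^2/2}$, $|F\omega|^2\le9K$ and $K\ge t^{-1/(b'c')}=N^2t^2$. In every comparison, the total variation distance is thus at most $\frac12\sqrt{\chi^2}\le\frac12$. Every test therefore has average error probability at least $\frac14$.

**Conclude.** In Cases 0, I and III, the two values of $\vartheta_0$ are at a distance $d$ with $s_gd^2\gtrsim\psi_N$. Consider the test that picks the value nearer to $\hat\vartheta_0$. Its error bound shows that, under some law, $|\hat\vartheta_0-\vartheta_0|\ge d/2$ with probability at least $\frac14$. Then (10) gives the claim.

In Case II, draw $\omega$ uniformly and estimate $\omega_j$ by the sign of $-\hat\vartheta_j$. The fraction $\phi\in[0,1]$ of wrong signs has mean at least $\frac14$, so $\mathbb P(\phi\ge\frac18)\ge\frac18$. The same then holds for some fixed $\omega$. Since $|\hat\vartheta-\vartheta|^2\ge\phi$ and $s_g\gtrsim r=\psi_N$, (10) again gives the claim. ∎

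Case 0 uses only two points of $\mathcal X$ and the eigenfunctions $1$ and $v$. It therefore applies to $\mathcal Y=\{\pm1\}$ with $\ell(y,y')=(1+yy')/2$. So the rate $1/N$ cannot be improved even in the finite-dimensional setting of [2].
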